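# THE COST OF ARBITRARY CATEGORIES IN SEMI-BANDIT UNLEARNING: EVIDENCE, REGRET, AND EXACT REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the regret of stable learning in product semi-bandits when the protected action categories are arbitrary. Stability limits how much erasing one response can change the public run, conditional on the category served. Matching bounds were known for labels built from equally many groups at each position, and for certain specially arranged categories. What does any other choice cost? For comparable reward gaps, one explicit coefficient, computed from linear programs, gives the minimax regret up to two logarithmic factors. Categories may overlap and may have different budgets. For labels on a fixed number of positions, a fractional covering number replaces the group count in the known law. With many positions, the known split into an identification cost plus a stability cost can fail by a polynomial factor. The lower bound charges each observation the smaller of its statistical value and its permitted influence. The attaining learner receives no gap information, commits positions in stages, and replays any single erasure exactly from retained feedback.

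## 1 INTRODUCTION

A recommendation service that promises to forget must decide which interactions the promise covers. It may protect displayed *slates* by topic, by their mix of topics, or by the presence of a sensitive item. Such categories can overlap, and they need not respect display positions. How much reward does a given set of promises cost?

Anonymous (2027) introduced this problem. A slate chooses one of $L$ candidates at each of $d$ positions and serves $K$ of $m$ arms. Their main theorem treats labels that record one of $G$ candidate groups at every position. With gap $\Delta$, budget $\rho$, and horizon $T$, the minimax regret is

$$\widetilde\Theta\big(\min\{K\Delta T,\ m/\Delta+KG/\rho\}\big). \tag{1}$$

For a general label they give an upper bound and leave the minimax rate undetermined. Theorem 1 below determines it for every label when the gaps of individual candidates are comparable.

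What does a category allow? Each round served in a category adds to its total budget for influence. The learner can earn that budget on a cheap slate and spend it on a rare, informative slate of the same category. It still needs enough informative rounds to overcome sampling noise. We combine these two limits in one quantity, the *evidence* that a sampling plan supplies about a candidate.

Do the two costs always add? Consider a category consisting of one slate and all its single-position changes. It contains every candidate, so its budget can be spent on any of them. Yet each of its slates shows at most one new candidate. Staying inside the category makes stability cheap and identification slow. Corollary 3 shows that this conflict rules out a general law of the form (1).

| Protected categories | Minimax regret, omitting logarithms and horizon caps | Result |
|---|---|---|
| Any system | The coefficient $\Psi_1$ in (7) | Theorem 1 |
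| Any label $\phi$, fixed $d$ | $m/\Delta+K\chi(\phi)/\rho$, with $\chi$ a fractional covering number | Corollary 1 |
| $G_k$ groups at position $k$ | $m/\Delta+(K/d)\sum_kG_k/\rho$ | Corollary 2 |
| Balls of a Hamming code | $m/\Delta+K/\rho+\min\{m/\rho,\ dm/\Delta\}$ | Corollary 3(a) |
| One label for each $\beta\in(0,1)$ | $(m/\Delta)^{1-\beta}(m/\rho)^\beta$ for $\Delta/L\le\rho\le\Delta$ | Corollary 3(b) |

Table 1: Costs of category systems. Each statement specifies its reward class.

Can the optimal learner replay an erasure? It settles easy positions first, so its later probes depend on earlier decisions. A changed decision could then call for feedback that was never collected. Our learner lets an erased run proceed only when every possible missing reward gives the same decision. Theorem 2 shows that this rule provides stability and exact replay at the optimal rate.

## 2 RELATED WORK

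**Exact unlearning and protected categories.** Ullah et al. (2021) connect exact unlearning to total-variation stability. Nguyen-Tang and Arora (2026) carry this connection to tabular reinforcement learning, with unconditional stability. The closest work is Anonymous (2027), whose model we use. Beyond (1), it finds the best equal-size labels, the worst such labels on two positions, and fixed-probe upper bounds for general and overlapping categories. We borrow three of its tools: the smooth certificate, the two-copy retirement device of its Lemma A.5, and the ordering of hybrid tables in its Lemma C.1. Our additions are the evidence program, the matching lower bound, and the staged planner.

**Statistical limits and privacy limits.** Lower bounds for pure private bandits combine a statistical divergence with total variation (Azize and Basu, 2022; Azize et al., 2025). Similar saturation appears in private testing (Canonne et al., 2019) and in estimation with unequal budgets (Chaudhuri et al., 2023). Here the budget is an average over a category whose probability the learner controls. Diluting exploration with cheap rounds is a form of amplification by subsampling (Balle et al., 2018). It is used for bandits by Anonymous (2027, Appendix E) and Luu (2026).

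**Allocation programs and covers.** Optimization over sampling allocations goes back to Graves and Lai (1997). Fractional covers govern regret bounds for bandits with side observations (Buccapatnam et al., 2017; Chen et al., 2021). In our model the slates of a category share a budget, although they share no observations. Our staging resembles greedy min-sum covering (Feige et al., 2004), and our lower bound sums over positions as in Assouad (1983).

## 3 SETTING AND GUARANTEES

**Slates and feedback.** There are $d\ge1$ positions with $L\ge2$ candidates each. The candidates are disjoint blocks of $w$ arms, so $K=dw$ and $m=KL$. The set of slates is $\mathcal A=[L]^d$. An *item* is a pair $i=(k,j)$, and we write $i\in a$ when $a_k=j$.

A table $X$ holds an arm reward in $[0,1]$ for each of $T$ rounds and each arm. Let $X_{t,i}$ be the average over item $i$'s block. A causal learner knows $T$ and chooses $S_t$ from earlier feedback and a private random tape. It may then collect the rewards of the served arms. Its public transcript $A(X)$ lists its slates and phase decisions.

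**Erasure and replay.** The table $X^{(-t)}$ has a missing marker in place of row $t$. The learner specifies how it treats that marker, which defines its *erased run*. The run on $X$ is the *factual run*. The *retained log* holds the tape, the marker, and all feedback collected in the factual run except that of round $t$. Replay is *exact* if this log determines $A(X^{(-t)})$ on every tape.

**Category systems.** A category system is a family $\mathscr C$ of subsets of $\mathcal A$, with budgets $\rho_C\in(0,1]$. A learner is *stable* if

$$d_{\rm TV}\big(\mathcal L(A(X)\mid S_t\in C),\ \mathcal L(A(X^{(-t)})\mid S_t\in C)\big)\le\rho_C \tag{2}$$

for every deterministic table, every $t$, and every $C\in\mathscr C$ served with positive probability at $t$. Here $\mathcal L$ denotes a law. The conditioning event has the same probability in both runs.

A *label* $\phi$ with budget $\rho$ protects its fibres. Averaging over fibres gives (2) for $C=\mathcal A$, so we include $\mathcal A$ in the system of a label.

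**Rewards and regret.** For regret bounds, the table is random and independent of the tape. Each reward has a fixed conditional mean given all earlier rows. Let $\mu_i$ be the mean of item $i$, and let $\theta$ be the unique best slate. The *local gaps* are $\mu_{k,\theta_k}-\mu_{k,j}$ for $j\ne\theta_k$. The gap of a slate $a$ is $w\sum_k(\mu_{k,\theta_k}-\mu_{k,a_k})$, and $\widehat R_T$ is the sum of the served gaps.

Fix $0<\Delta\le1$ and $C_\Delta\ge1$. We use two classes:

- $\mathcal C_{\rm loc}$: every local gap lies in $[\Delta,C_\Delta\Delta]$.
- $\mathcal C_{\rm prod}$: every local gap is at least $\Delta$, and every slate gap is at most $C_\Delta K\Delta$.

The second is the class of (1). It contains the first, and they coincide when $C_\Delta=1$. Write $\mathfrak R(\mathcal C)$ for the infimum over stable causal learners of $\sup_{\mathcal C}\mathbb E\widehat R_T$.

Put $\ell=\log(2dLT)$. The symbol $\lesssim$ hides a universal constant. In $\Theta$ and $\widetilde\Theta$ we hold $C_\Delta$ fixed, and $\widetilde\Theta$ also hides powers of $\ell$.

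## 4 THE COST OF AN ARBITRARY CATEGORY SYSTEM

**Plans and evidence.** A *plan* $n\in[0,\infty)^{\mathcal A}$ gives an expected number of rounds for each slate. Write $n(C)=\sum_{a\in C}n(a)$ and $|n|=n(\mathcal A)$. For a resolution $\epsilon>0$ and a confidence factor $\lambda\ge1$, the evidence about item $i$ is

$$I_{\epsilon,\lambda}(n,i)=\max\Big\{\sum_{a\ni i}y(a):\ \ 0\le y\le\frac{\epsilon^2}{\lambda}n,\quad y(C)\le\rho_C\,\epsilon\,n(C)\ \text{ for all }C\in\mathscr C\Big\}. \tag{3}$$

The first constraint is the statistical limit and the second is the stability limit. For a label, the program splits over fibres $v$:

$$I_{\epsilon,\lambda}(n,i)=\sum_v\min\Big\{\frac{\epsilon^2}{\lambda}\,n(\{a\in v:i\in a\}),\ \ \rho\epsilon\,n(v)\Big\}. \tag{4}$$

The evidence about position $k$ is that of its weakest candidate, $J_{\epsilon,\lambda}(n,k)=\min_jI_{\epsilon,\lambda}(n,(k,j))$.

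**The price of evidence.** Suppose a nonempty set $U$ of positions is unsettled, and a slate $b$ lists the winners elsewhere. Charge one unit per round for each unsettled position and for each departure from a known winner:

$$\operatorname{cost}_{U,b}(n)=\sum_an(a)\big(|U|+\#\{k\notin U:a_k\ne b_k\}\big). \tag{5}$$

The price of one unit of average evidence is the value of a linear program,

$$\kappa_\lambda(U,b)=\min\Big\{\operatorname{cost}_{U,b}(n):\ \sum_{k\in U}J_{\Delta,\lambda}(n,k)\ge|U|\Big\}. \tag{6}$$

Our coefficient is the largest such price, capped by the cost of not learning:

$$\Psi_\lambda=w\Delta\,\max_{U\ne\emptyset,\ b\in\mathcal A}\min\{|U|T,\ \kappa_\lambda(U,b)\}. \tag{7}$$

Two plan lengths are also useful. Let $N^{\rm avg}_\lambda=\kappa_\lambda([d],b)/d$, which does not depend on $b$. Let $N^{\rm all}_\lambda$ be the least $|n|$ with $J_{\Delta,\lambda}(n,k)\ge1$ at every position.

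A *symmetry* permutes positions and relabels their candidates while preserving the categories and their budgets. A system is *position-symmetric* if symmetries can move any position to any other.

**Theorem 1 (Cost of a category system).** *Assume one of the following.*

*(A) The budgets are equal and $\mathcal A\in\mathscr C$. This includes every label.*

*(B) The system is arbitrary, $C_\Delta\ge2$, and $\Delta\le1/2$.*

*Then, for every $T\ge1$,*

$$\Psi_1\ \lesssim\ \mathfrak R(\mathcal C_{\rm loc})\ \lesssim\ C_\Delta\log(2d)\,\Psi_\ell\ \le\ C_\Delta\log(2d)\,\ell\,\Psi_1. \tag{8}$$

*On the larger class,*

$$K\Delta\min\{T,N_1^{\rm avg}\}\ \le\ \Psi_1\ \lesssim\ \mathfrak R(\mathcal C_{\rm prod})\ \lesssim\ C_\Delta K\Delta\min\{T,N_\ell^{\rm all}\}. \tag{9}$$

*For every position-symmetric system, the two ends of (9) agree within a factor $C_\Delta\ell$. The lower bounds cover all stable causal learners. The upper bounds are attained with exact replay and without knowledge of $\Delta$ or $C_\Delta$.*

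**Why this coefficient appears.** Raise the mean of one item by $\Delta$. An observation with influence $x$ on later actions moves their law by about $\Delta x$. Sampling noise makes influence above order $\Delta$ useless, while stability bounds the total influence within each category. The useful influence of any learner is therefore a feasible point of (3). Conversely, a feasible point of (3) supplies weights for a stable estimator. Lemma A.2 and Section 5 prove the two directions.

For a label $\phi$, say that a fibre *touches* an item if one of its slates contains that item. Let $\chi(\phi)$ be the least total of nonnegative fibre weights such that every item is touched by weight at least one.

**Corollary 1 (Covering law).** *For fixed $d$ and every label $\phi$, with constants depending only on $d$ and $C_\Delta$,*

$$\mathfrak R(\mathcal C_{\rm prod})=\widetilde\Theta\big(\min\{K\Delta T,\ m/\Delta+K\chi(\phi)/\rho\}\big).$$

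*For a position-symmetric label and $\rho\le\Delta/(dL\ell)$, the rate is $\Theta(\min\{K\Delta T,K\chi(\phi)/\rho\})$, uniformly in $d$.*

**Corollary 2 (Different group counts).** *Partition the candidates at position $k$ into $G_k$ nonempty groups, and label a slate by its tuple of groups. Then*

$$\mathfrak R(\mathcal C_{\rm loc})=\widetilde\Theta\Big(w\sum_{k=1}^d\min\{\Delta T,\ L/\Delta+G_k/\rho\}\Big).$$

*If all $G_k=G$, then (9) recovers (1) on $\mathcal C_{\rm prod}$, with $\ell$ multiplying only $m/\Delta$.*

For example, labeling a slate by its first choice has stability cost $w(d+L)/\rho$. The general bound of Anonymous (2027, Proposition C.3) has stability term at least $wdL/\rho$ for this label, whichever probe law is used. The difference is a factor of order $\min\{d,L\}$.

**Corollary 3 (The two costs need not add).**

*(a) Let $L$ be a prime power and $d=1+L+\dots+L^s$ for some $s\ge1$. Label each slate by its nearest word in the $L$-ary Hamming code. Then*

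$$\mathfrak R(\mathcal C_{\rm prod})=\widetilde\Theta\Big(\min\Big\{K\Delta T,\ \frac m\Delta+\frac K\rho+\min\Big\{\frac m\rho,\frac{dm}\Delta\Big\}\Big\}\Big).$$

*(b) Let $d=L\ge4$ be a power of two and let $\beta\in(0,1)$. There is a label, depending only on $L$ and $\beta$, such that whenever $\Delta/L\le\rho\le\Delta$,*

$$\mathfrak R(\mathcal C_{\rm prod})=\widetilde\Theta\Big(\min\Big\{K\Delta T,\ \frac{m}{\Delta^{1-\beta}\rho^\beta}\Big\}\Big).$$

In (a), suppose the horizon cap is inactive. The rate is $m/\Delta$ at $\rho=1$ and $K/\rho$ at $\rho=\Delta/(dL)$. A formula $\alpha+\gamma/\rho$ with $\alpha,\gamma\ge0$ that fits both values is $\widetilde O(m/\Delta)$ at $\rho=\Delta/L$. The true rate there is $Lm/\Delta$. Thus no parameter of the label can replace $G$ in (1) for all $d$.

## 5 EXACT REPLAY WITH STAGED COMMITMENT

**Planning a phase.** The learner keeps an unsettled set $U$, a slate $b$, and a resolution $\epsilon$. It chooses a plan $n$ and a target set $D\subseteq U$ that attain

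$$\kappa^{\rm half}_\epsilon(U,b)=\min\big\{\operatorname{cost}_{U,b}(n):\ |D|\ge|U|/2,\ \ J_{\epsilon,\ell}(n,k)\ge1\text{ for all }k\in D\big\}. \tag{10}$$

For each $i\in D\times[L]$, it takes a feasible point $y_i$ of (3) with $\lambda=\ell$, supported on slates containing $i$ and scaled down to total mass one. All ties are broken by a fixed rule.

**Scores.** Put $B=2048$, $N=\lceil B|n|\rceil$, and $q=n/|n|$. A phase serves $N$ independent probes from $q$ and computes

$$z_i=\sum_{t\text{ in the phase}}\omega_i(S_t)X_{t,i},\qquad\omega_i(a)=\frac{y_i(a)}{Nq(a)}. \tag{11}$$

We set $\omega_i(a)=0$ when $q(a)=0$. Only served rewards enter (11). The weight of an observation depends on the whole slate in which it was made.

**Testing a proposal.** The proposal $j\in[L]^D$ maximizes the score at each target position. With $\tau=\epsilon^2/(B\ell)$, its certificate is

$$\Phi_j(z)=-\tau\log\sum_{k\in D}\sum_{j'\ne j_k}\exp\Big(\frac{z_{k,j'}-z_{k,j_k}}{\tau}\Big). \tag{12}$$

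This is at most the smallest margin $z_{k,j_k}-z_{k,j'}$, and at least that margin minus $\tau\log(dL)$. It is compared with a fresh threshold $\xi$, uniform on $[\epsilon/4,3\epsilon/4]$.

**The rule at a missing row.** Let $z^0$ be the scores without round $t$, and let $j^0$ be their proposal. The possible complete scores form the box $z_i^0\le z_i\le z_i^0+\omega_i(S_t)$. Let $\Phi^-$ and $\Phi^+$ be the minimum and maximum of $\Phi_{j^0}$ on this box. The certificate is monotone in each coordinate, so each extreme takes one evaluation.

**Algorithm 1. Staged learning and replay**

Run one copy on odd rounds and one on even rounds, with fresh random draws in each round. Each copy starts from $U=[d]$, $b=(1,\dots,1)$, and $\epsilon=1$.

1. If $U=\emptyset$ or $\kappa_\epsilon^{\rm half}(U,b)\ge|U|T$, commit: serve $b$ in all remaining rounds and collect nothing.
2. Run the phase given by (10)–(11). A phase cut off by the horizon makes no decision.
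3. If no row is missing, accept $j$ when $\Phi_j(z)>\xi$, and reject otherwise.
4. If a row is missing, accept $j^0$ when $\Phi^->\xi$, reject when $\Phi^+\le\xi$, and otherwise *retire*. A retired copy collects nothing and always repeats the other copy's latest slate.
5. On acceptance, write the proposal into $b$ and remove $D$ from $U$. On rejection, halve $\epsilon$. Discard the scores and return to step 1.

The *one-stage* variant requires $D=[d]$ in (10). Let $M_T$ be the largest sum of served gaps among the factual run and its $T$ separate single-erasure runs on the same tape.

**Theorem 2 (Staged learner).** *For every category system, both variants are stable and have exact replay on every table. Both satisfy $M_T\le2\widehat R_T$. On $\mathcal C_{\rm loc}$, the staged learner has*

$$\mathbb EM_T\lesssim C_\Delta\log(2d)\,\Psi_\ell.$$

*On $\mathcal C_{\rm prod}$, the one-stage learner has*

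$$\mathbb EM_T\lesssim C_\Delta K\Delta\min\{T,N_\ell^{\rm all}\}.$$

Each phase is planned by at most $2^d$ linear programs of size polynomial in $L^d$ and $|\mathscr C|$. We make no efficiency claim for succinctly described systems.

## 6 CONCLUSION

The regret of a category system is the price of the evidence it permits. For labels on few positions this price reduces to a covering number. For many positions it couples identification with stability.

Three questions remain open. The first is the exact logarithmic factor in (8). The second is the rate on $\mathcal C_{\rm prod}$ for general asymmetric systems with growing $d$, where a few positions may have much larger gaps than the rest. The third is the cost of repeated erasure.

## REPRODUCIBILITY STATEMENT

The paper is theoretical and uses no numerical results. Besides linear programming duality, the proofs use Freedman's inequality, the minimax theorem, and the existence of Hamming codes. Each is stated where it is applied.

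## PROOF GUIDE

| Result | Proof route |
|---|---|
| Theorem 1 | Information inequality: Lemma A.2. Hard prior: Lemma C.1. Lower bound: Proposition C.1. Upper bounds: Theorem 2. |
| Theorem 2 | Planning: Lemma B.1. Erasure: Lemma B.2. Accuracy: Lemma B.3. Assembly: Appendix B.3. |
| Corollaries 1–3 | Evaluation of the programs: Appendix D. |

## A EVIDENCE AND THE INFORMATION INEQUALITY

### A.1 Properties of evidence

**Lemma A.1.**

1. *As functions of $n$, $I_{\epsilon,\lambda}$ and $J_{\epsilon,\lambda}$ are continuous, positively homogeneous, and superadditive. Hence they are concave and nondecreasing.*
2. *Evidence is nondecreasing in $\epsilon$. Moreover, $2I_{\epsilon,\lambda}\le I_{2\epsilon,\lambda}\le4I_{\epsilon,\lambda}$ and $I_{\epsilon,1}/\lambda\le I_{\epsilon,\lambda}\le\epsilon^2|n|/\lambda$.*
3. *All the minima over plans are attained. Also $w\Delta\le\Psi_\lambda\le\lambda\Psi_1$ and $1\le N_\lambda^{\rm all}\le\lambda N_1^{\rm all}$.*
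4. *A position-symmetric system has $N_\lambda^{\rm all}=N_\lambda^{\rm avg}$.*

*Proof.* Feasible pairs $(n,y)$ in (3) can be added and multiplied by positive scalars. By duality, $I$ is a minimum of finitely many linear functions of $n$, and so is $J$. This proves 1.

Increasing $\epsilon$ relaxes (3). If $y$ is feasible at $\epsilon$, then $2y$ is feasible at $2\epsilon$. If $y$ is feasible at $2\epsilon$, then $y/4$ is feasible at $\epsilon$. If $y$ is feasible at confidence factor 1, then $y/\lambda$ is feasible at factor $\lambda$. Summing the first constraint gives the last bound in 2.

Budgets are positive, so a large constant plan gives every item evidence at least one. The linear programs are therefore feasible, and their minima are attained. By 2, unit evidence at resolution $\Delta$ requires $|n|\ge1$. Multiplying a plan by $\lambda$ compensates for the factor $\lambda$. This proves 3.

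Clearly $N_\lambda^{\rm avg}\le N_\lambda^{\rm all}$. Take a plan $n$ attaining $N_\lambda^{\rm avg}$ and average it over the symmetry group. Its length is unchanged. By concavity and transitivity, every position now has evidence at least $\frac1d\sum_kJ_{\Delta,\lambda}(n,k)\ge1$. This proves 4. □

### A.2 Evidence limits every stable learner

A *Bernoulli environment* has independent Bernoulli item rewards, with means constant over time. All arms in a block share the block's reward.

**Lemma A.2 (Information inequality).** *Let $0<\delta\le1$. Let two Bernoulli environments $\nu,\nu'$ differ only in item $i$, whose means are $(1-\delta)/2$ and $(1+\delta)/2$, respectively. Fix a stable causal learner and $1\le H\le T$. Let $n(a)$ be the expected number of times it serves $a$ in the first $H$ rounds under $\nu$. Every function $f$ of $(S_1,\dots,S_H)$ with values in $[0,1]$ satisfies*

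$$(\mathbb E_{\nu'}f)^2\le\mathbb E_\nu f+4I_{\delta,1}(n,i).$$

*Proof.* *Path probabilities.* For a deterministic table $x$, let $P_x(a_{1:s})$ be the probability that the first $s$ slates are $a_{1:s}$. By causality, it depends only on entries of rows before $s$ that are served along this path.

Two tables $x,x'$ that differ only in row $t\le H$ have the same erased table. Apply (2) to each, project onto the first $H$ slates, and multiply by the common probability of $S_t\in C$. This gives

$$\frac12\sum_{a_{1:H}:\,a_t\in C}|P_x(a_{1:H})-P_{x'}(a_{1:H})|\le2\rho_CP_x(S_t\in C). \tag{A.1}$$

*Hybrid values.* Let $\eta_t=(X_1,\dots,X_{t-1},S_1,\dots,S_t)$. This history does not include the tape. Fix a value $(x_{<t},a_{1:t})$ of positive probability under $\nu$.

For $e\in\{0,1\}$, let $x^e$ be the random table with first rows $x_{<t}$, entry $(t,i)$ equal to $e$, and all other entries drawn from $\nu'$. The two tables use the same draws. Define

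$$W_t(e)=\mathbb E\sum_{a_{t+1:H}}f(a_{1:H})\frac{P_{x^e}(a_{1:H})}{P_x(a_{1:t})}.$$

The denominator depends only on $\eta_t$. With $p=(1+\delta)/2$, put

$$V_t=pW_t(1)+(1-p)W_t(0)\in[0,1],\qquad\nabla_t=W_t(1)-W_t(0).$$

Then $V_H=f$ and $\mathbb E_\nu V_1=\mathbb E_{\nu'}f$. Also $\nabla_t=0$ unless $i\in S_t$.

*Stability bounds the influence.* For a fixed prefix $a_{1:t}$, the measures $P_{x^0}$ and $P_{x^1}$ give its continuations the same total mass. Since $0\le f\le1$,

$$P_x(a_{1:t})\,|\nabla_t|\le\frac12\,\mathbb E\sum_{a_{t+1:H}}|P_{x^1}(a_{1:H})-P_{x^0}(a_{1:H})|.$$

Sum over prefixes with $a_t\in C$, apply (A.1), and average $x_{<t}$ under $\nu$:

$$\mathbb E_\nu\big[\mathbf 1\{S_t\in C\}|\nabla_t|\big]\le2\rho_C\Pr\nolimits_\nu(S_t\in C). \tag{A.2}$$

*Noise caps the useful influence.* Let $t<H$. Row $t$ is independent of $\eta_t$, and its entries other than $i$ have the same law under $\nu$ and $\nu'$. Given $\eta_t$ and row $t$, the next slate is $a_{t+1}$ with probability $P_x(a_{1:t+1})/P_x(a_{1:t})$. Hence

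$$\mathbb E_\nu[V_{t+1}\mid\eta_t,X_{t,i}]=W_t(X_{t,i})=V_t+\nabla_t(X_{t,i}-p).$$

Under $\nu$, the variable $X_{t,i}-p$ has mean $-\delta$ and second moment $(1+3\delta^2)/4\ge1/4$. Jensen's inequality gives

$$\mathbb E_\nu[V_{t+1}^2\mid\eta_t]\ \ge\ V_t^2-2\delta|\nabla_t|+\frac{\nabla_t^2}4\ \ge\ V_t^2-4\min\Big\{\frac{\delta|\nabla_t|}2,\ \delta^2\Big\}. \tag{A.3}$$

The last step uses $2\delta s-s^2/4\le4\delta^2$ for all real $s$.

*A feasible point.* Set

$$y(a)=\sum_{t<H}\mathbb E_\nu\big[\mathbf 1\{S_t=a\}\min\{\delta|\nabla_t|/2,\ \delta^2\}\big].$$

This vector is supported on slates containing $i$ and satisfies $0\le y\le\delta^2n$. By (A.2), $y(C)\le\rho_C\delta\,n(C)$ for every category. Thus $\sum_ay(a)\le I_{\delta,1}(n,i)$. Summing (A.3) over $t<H$ yields

$$(\mathbb E_{\nu'}f)^2\le\mathbb E_\nu V_1^2\le\mathbb E_\nu f^2+4\sum_ay(a).$$

Finally, $f^2\le f$. □

## B THE STAGED LEARNER

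### B.1 From average evidence to half the positions

**Lemma B.1.** *For every nonempty $U$, every $b$, and every $\epsilon\ge\Delta/2$,*

$$w\Delta\min\{|U|T,\ \kappa_\epsilon^{\rm half}(U,b)\}\le16\Psi_\ell.$$

*Proof.* Write $u=|U|$ and $J=J_{\Delta,\ell}$. We build a plan $n$ and credits $x_k\in[0,1]$, for $k\in U$, with $J(n,k)\ge x_k$. Both start at zero.

Let $U'=\{k\in U:x_k<1\}$. While $|U'|>u/2$, take a plan $n'$ attaining $\kappa_\ell(U',b)$. Let $s>0$ be the least number for which $x_k+sJ(n',k)=1$ at some $k\in U'$. Add $sn'$ to $n$, and add $sJ(n',k)$ to each credit in $U'$. Superadditivity preserves $J(n,k)\ge x_k$. Each step removes a position from $U'$, so the process ends with at least $u/2$ full credits.

A step raises the total credit by at least $s|U'|\ge su/2$. The total never exceeds $u$, so the step sizes sum to at most 2. Since $U'\subseteq U$ and $u\le2|U'|$, we have $\operatorname{cost}_{U,b}\le2\operatorname{cost}_{U',b}$. Therefore

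$$\kappa_\Delta^{\rm half}(U,b)\le4\kappa_\ell(U',b)$$

for the most expensive set $U'$ used. By Lemma A.1, $\kappa_\epsilon^{\rm half}\le4\kappa_\Delta^{\rm half}$. Combining these bounds with $uT\le2|U'|T$ proves the claim. □

### B.2 One phase

Every phase has $\epsilon\le1$, so $|n|\ge1$ and $B|n|\le N\le2B|n|$. For a probe $S\sim q$ and a category with $q(C)>0$, the constraints in (3) give

$$0\le\omega_i\le\tau,\qquad\mathbb E\,\omega_i(S)=\frac1N,\qquad\mathbb E[\omega_i(S)\mid S\in C]=\frac{y_i(C)}{Nq(C)}\le\frac{\rho_C\epsilon}B. \tag{B.1}$$

**Lemma B.2 (Erasure within a phase).** *Fix a table and a round $t$. Condition on the start time and entry state of a complete phase containing $t$. On a shared tape, the erased copy either makes the factual decision or retires. For every category,*

$$\Pr(\text{retire},\ S_t\in C)\le\rho_C\,q(C).$$

*Proof.* *Decisions.* The factual score vector $z$ lies in the box of Section 5. Any proposal $j\ne j^0$ has a nonpositive margin under $z^0$. By (B.1), $\Phi_j(z)\le\tau<\xi$, so the factual run can accept only $j^0$. If $\Phi_{j^0}(z)>\xi$, all margins of $j^0$ are positive and it is the factual proposal.

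Thus the factual run accepts exactly when $\Phi_{j^0}(z)>\xi$. Since $\Phi^-\le\Phi_{j^0}(z)\le\Phi^+$, step 4 makes the same decision unless $\Phi^-\le\xi<\Phi^+$.

*Width of the interval.* Normalize the exponential terms of (12) to weights $\alpha_{k,j'}(z)$ with sum one. The derivative of $\Phi_{j^0}$ is $-\alpha_{k,j'}$ at a competitor and $\sum_{j'}\alpha_{k,j'}$ at the proposed candidate. Hence the numbers $\gamma_i=|\partial_i\Phi_{j^0}(z^0)|$ sum to 2.

On the box, each exponent differs from its value at $z^0$ by at most one. Each normalized weight therefore grows by a factor of at most $e^2$. Integrating along a segment in the box gives

$$\Phi^+-\Phi^-\le e^2\sum_i\gamma_i\,\omega_i(S_t).$$

*Averaging.* The claim is trivial when $q(C)=0$. Otherwise, condition also on the other probes of the phase. This fixes $z^0$, $j^0$, and $\gamma$. The probe $S_t$ still has law $q$, and $\xi$ is independent with density $2/\epsilon$. By (B.1),

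$$\Pr(\text{retire}\mid S_t\in C)\le\frac2\epsilon\cdot2e^2\cdot\frac{\rho_C\epsilon}B\le\rho_C.\qquad\square$$

Call a complete factual phase *accurate* if $|z_i-\mu_i|\le\epsilon/16$ for all $i\in D\times[L]$.

**Lemma B.3 (Accuracy).** *Given the past, a complete phase is inaccurate with probability at most $2dLe^{-3\ell}$. An accurate phase accepts only the true winners. If all local gaps are at least $\Delta$ and $\epsilon\le\Delta$, an accurate phase accepts.*

*Proof.* Freedman (1975) bounds a martingale whose increments have absolute value at most $\tau$ and whose total conditional variance is at most $v$. It deviates by $x$ or more with probability at most $2\exp(-x^2/(2v+2\tau x/3))$.

Use the filtration of past rows and past random draws. Each probe is independent of that past and of the current row. By (B.1), a summand of $z_i$ lies in $[0,\tau]$, has conditional mean $\mu_i/N$, and has conditional variance at most $\tau/N$. Taking $v=\tau$ and $x=\epsilon/16$ gives probability at most $2e^{-B\ell/523}\le2e^{-3\ell}$. A union bound over items proves the first claim.

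In an accurate phase, a wrong proposal has a margin of at most $\epsilon/8<\xi$ against a true winner. If $\epsilon\le\Delta$, all margins of the true winners are at least $7\epsilon/8$. Their certificate is then at least $7\epsilon/8-\epsilon^2/B>3\epsilon/4$. □

### B.3 Proof of Theorem 2

*Replay.* Couple the factual and erased runs on one tape. The copy that does not own round $t$ is unchanged. The owner is also unchanged if it has already committed, or if the horizon cuts off the phase containing $t$.

Otherwise the owner serves the same probes throughout that phase. By Lemma B.2, it then enters the factual next state or retires. In the first case the runs agree from then on, because scores are discarded. In the second case the owner reads no further feedback. Every reward used by the erased run is therefore in the retained log, and rerunning Algorithm 1 on that log reproduces it.

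*Stability.* The transcripts differ only after retirement, and $S_t$ is the same in both. Whether a phase starts at a given round in a given state is determined by earlier draws, and the state determines its length. Summing Lemma B.2 over these possibilities gives

$$\Pr(A(X)\ne A(X^{(-t)}),\ S_t\in C)\le\rho_C\Pr(S_t\in C).$$

The coupling inequality, conditional on $S_t\in C$, proves (2).

*Erased regret.* Before retiring, the owner follows its factual path. Afterwards it repeats each slate of the other copy at most once. Hence $M_T\le2\widehat R_T$.

*Factual regret.* Consider one staged copy on $\mathcal C_{\rm loc}$. Call a state *clean* if all its earlier phases were accurate. By Lemma B.3, a clean state has the true winners in $b$ outside $U$. It also has $\epsilon>\Delta/2$, since only resolutions above $\Delta$ have been halved.

Cleanliness is known on entry to a phase. Given a clean entry, the expected regret of the phase, whether complete or cut off, is at most

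$$C_\Delta w\Delta\,N\operatorname{cost}_{U,b}(q)\le2BC_\Delta w\Delta\,\kappa_\epsilon^{\rm half}(U,b).$$

Group the clean phases by $U$. There are at most $1+\log_2d$ groups, because acceptance at least halves $|U|$. Within a group, $b$ is fixed and $\epsilon$ halves from one phase to the next. By Lemma A.1, $\kappa_\epsilon^{\rm half}$ at least doubles each time. Its sum over the group is thus at most twice its last value.

That last value is below $|U|T$ by step 1, so Lemma B.1 bounds it by $16\Psi_\ell/(w\Delta)$. Clean phases therefore contribute at most $64BC_\Delta(1+\log_2d)\Psi_\ell$ in expectation.

Commitment from a clean state costs nothing if $U=\emptyset$. Otherwise $|U|T\le\kappa_\epsilon^{\rm half}(U,b)$, and the cost is at most $C_\Delta w\Delta|U|T\le16C_\Delta\Psi_\ell$.

There are at most $T$ phases. The expected regret after a first inaccurate phase is at most

$$T\cdot2dLe^{-3\ell}\cdot C_\Delta K\Delta T\le C_\Delta w\Delta\le C_\Delta\Psi_\ell.$$

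Adding the two copies proves the staged bound.

*The one-stage variant.* Here $U=[d]$ until the only acceptance. On $\mathcal C_{\rm prod}$ every slate has gap at most $C_\Delta w\Delta\,d$, which is the charge used above. For $\epsilon\ge\Delta/2$, the planned cost is at most $4dN_\ell^{\rm all}$ by Lemma A.1. The same argument now applies with one group, and with $4K\Delta\min\{T,N_\ell^{\rm all}\}$ in place of $16\Psi_\ell$. □

## C THE MATCHING LOWER BOUND

Fix $U\ne\emptyset$ and $b$. Throughout this appendix, $u=|U|$, $\kappa=\kappa_1(U,b)$, $I=I_{\Delta,1}$, and $\operatorname{cost}=\operatorname{cost}_{U,b}$. For distributions $\pi=(\pi_k)_{k\in U}$ on $[L]$, write

$$F(n,\pi)=\frac1u\sum_{k\in U}\sum_j\pi_k(j)\,I(n,(k,j)).$$

### C.1 A hard prior

**Lemma C.1.** *There is a $\pi$ with $F(n,\pi)\le\operatorname{cost}(n)/\kappa$ for every plan. Under (A), there is also a $\pi$ with*

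$$F(n,\pi)\le\frac{2\operatorname{cost}(n)}\kappa\ \text{ for every plan},\qquad\frac1u\sum_{k\in U}\|\pi_k\|_\infty\le\frac12. \tag{C.1}$$

*Proof.* For a continuous concave–convex function on a product of compact convex sets, maximum and minimum may be exchanged (Sion, 1958). Apply this to $F$ on the plans of cost one and the product of simplices. By homogeneity and (6),

$$\max_{\operatorname{cost}(n)=1}\min_\pi F(n,\pi)=\max_{\operatorname{cost}(n)=1}\frac1u\sum_{k\in U}J_{\Delta,1}(n,k)=\frac1\kappa.$$

Exchanging the order proves the first claim.

Assume (A), with common budget $\rho$, and put $\iota=\min\{\Delta^2,\rho\Delta\}$. First suppose $\kappa\ge2u/\iota$. Take the slate that follows $b$ outside $U$ and a mode of $\pi_k$ at each $k\in U$. Unit mass on this slate costs $u$ and gives evidence $\iota$ to each of its items. Hence

$$\frac\iota u\sum_{k\in U}\|\pi_k\|_\infty\le\frac u\kappa\le\frac\iota2,$$

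and the same $\pi$ satisfies (C.1).

If $\kappa<2u/\iota$, take every $\pi_k$ uniform. Since $\mathcal A\in\mathscr C$, every item has $I(n,i)\le\iota|n|\le\iota\operatorname{cost}(n)/u\le2\operatorname{cost}(n)/\kappa$. □

### C.2 Regret under the prior

**Proposition C.1.** *Under (A) or (B), every stable causal learner has expected regret at least $w\Delta\min\{uT,\kappa\}/4352$ on some environment in $\mathcal C_{\rm loc}$.*

*Proof.* We will draw a best slate $\theta$, equal to $b$ outside $U$ and with independent coordinates in $U$. It determines a Bernoulli environment $\nu_\theta\in\mathcal C_{\rm loc}$.

Fix $1\le H\le T$. Let $n^\theta$ be the expected slate counts in the first $H$ rounds, and let $\bar n=\mathbb En^\theta$. Let $f_{k,j}$ be the fraction of those rounds in which position $k$ does not show $j$. Put

$$e_k=\mathbb E\,\mathbb E_{\nu_\theta}f_{k,\theta_k},\qquad r=H\sum_{k=1}^de_k,\qquad\bar I_k=\sum_j\pi_k(j)I(\bar n,(k,j)).$$

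The Bayes regret is at least $w\Delta r$, and $\operatorname{cost}(\bar n)\le uH+r$. We show in both cases that

$$\frac18\le\frac r{uH}+\frac{8(uH+r)}\kappa. \tag{C.2}$$

*Case (A).* Take $\pi$ from (C.1) and draw $\theta_k\sim\pi_k$. Winners have mean $(1+\Delta)/2$, and all other items have mean $(1-\Delta)/2$.

Fix $k\in U$, and obtain $\theta'$ by redrawing $\theta_k$ independently. Suppose $\theta_k\ne\theta'_k$, and let $\nu'$ give both of these candidates the high mean. It arises from $\nu_\theta$ by raising $(k,\theta'_k)$, and from $\nu_{\theta'}$ by raising $(k,\theta_k)$. It lies outside the class, which Lemma A.2 allows.

Since $f_{k,\theta_k}+f_{k,\theta'_k}\ge1$, two applications of that lemma give

$$\begin{aligned}\frac12&\le(\mathbb E_{\nu'}f_{k,\theta_k})^2+(\mathbb E_{\nu'}f_{k,\theta'_k})^2\\&\le\mathbb E_{\nu_\theta}f_{k,\theta_k}+\mathbb E_{\nu_{\theta'}}f_{k,\theta'_k}+4I(n^\theta,(k,\theta'_k))+4I(n^{\theta'},(k,\theta_k)).\end{aligned}$$

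The last expression is nonnegative also when $\theta_k=\theta'_k$. The candidate $\theta'_k$ is independent of $\theta$, so concavity gives $\mathbb EI(n^\theta,(k,\theta'_k))\le\bar I_k$. The other evidence term is symmetric. Since $\Pr(\theta_k\ne\theta'_k)\ge1-\|\pi_k\|_\infty$, taking expectations yields

$$\tfrac14(1-\|\pi_k\|_\infty)\le e_k+4\bar I_k.$$

Averaging over $k\in U$ and using (C.1) proves (C.2).

*Case (B).* Take the first $\pi$ of Lemma C.1. The cost does not depend on $b_k$ for $k\in U$, so choose these coordinates with $\pi_k(b_k)\le1/2$. Set $\theta_k=b_k$ with probability $1/2$, and otherwise draw it from $\pi_k$.

Each item $(k,b_k)$ has mean $1/2$. A winner other than $b_k$ has mean $1/2+\Delta$. All remaining items have mean $1/2-\Delta$. Every local gap is then $\Delta$ or $2\Delta$.

Fix $k\in U$, the other coordinates of $\theta$, and $j\ne b_k$. Let $\nu$ and $\nu'$ correspond to $\theta_k=b_k$ and $\theta_k=j$, and let $n$ be the counts under $\nu$. Apply Lemma A.2 with $\delta=2\Delta$. Using $f_{k,b_k}\ge1-f_{k,j}$ and $I_{2\Delta,1}\le4I$, we obtain

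$$1-2\mathbb E_{\nu'}f_{k,j}\le(\mathbb E_{\nu'}f_{k,b_k})^2\le\mathbb E_\nu f_{k,b_k}+16I(n,(k,j)).$$

Let $e_k(j)$ be the mean of $f_{k,j}$ given $\theta_k=j$. Since $\Pr(\theta_k=b_k)\ge1/2$, we have $\mathbb E[n^\theta\mid\theta_k=b_k]\le2\bar n$. Average over the other coordinates and use Lemma A.1:

$$1\le e_k(b_k)+2e_k(j)+32I(\bar n,(k,j)).$$

Multiply by $\pi_k(j)$ and sum over $j\ne b_k$. These weights total at least $1/2$, and $2e_k\ge e_k(b_k)+\sum_{j\ne b_k}\pi_k(j)e_k(j)$. Hence $1/2\le4e_k+32\bar I_k$. Averaging over $k\in U$ proves (C.2).

*Choice of $H$.* If $\kappa\ge128u$, take $H=\min\{T,\lfloor\kappa/(128u)\rfloor\}$. Then $8/\kappa\le1/(16uH)$, and (C.2) gives

$$r\ge\frac{uH}{17}\ge\frac1{17}\min\Big\{uT,\frac\kappa{256}\Big\}.$$

If $\kappa<128u$, take $H=1$. The first slate is independent of $\theta$. In both cases, the largest atom of $\theta_k$ is at most $3/4$ on average over $U$. Hence $r\ge u/4\ge\kappa/512$. □

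### C.3 Assembly of the law

*Proof of Theorem 1.* Maximize Proposition C.1 over $U$ and $b$ to get $\Psi_1\lesssim\mathfrak R(\mathcal C_{\rm loc})\le\mathfrak R(\mathcal C_{\rm prod})$. Taking $U=[d]$ in (7) gives the first inequality of (9). Theorem 2 gives both upper bounds. Lemma A.1 gives $\Psi_\ell\le\ell\Psi_1$ and, for position-symmetric systems, $N_\ell^{\rm all}\le\ell N_1^{\rm avg}$. □

## D EVALUATING CATEGORY SYSTEMS

All systems here are labels, so (A) and (4) apply. At each position, some candidate receives at most $|n|/L$ of a plan's mass. Consequently

$$N_1^{\rm all}\ge N_1^{\rm avg}\ge\max\{L/\Delta^2,\ 1/(\rho\Delta)\}. \tag{D.1}$$

### D.1 Fractional covers

*Proof of Corollary 1.* If a plan gives every item unit evidence, then (4) shows that the weights $\rho\Delta\,n(v)$ form a fractional cover. Thus $N_1^{\rm all}\ge\chi/(\rho\Delta)$.

Conversely, take an optimal cover $(x_v)$. For each item $i$, choose numbers $x_{v,i}\in[0,x_v]$ that sum to one and vanish unless $v$ touches $i$. Put mass $\ell x_{v,i}/\Delta^2$ on a slate of $v$ containing $i$. For each $v$, add mass $x_v/(\rho\Delta)$ on any of its slates. The term of fibre $v$ in (4) is then at least $x_{v,i}$. Hence

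$$N_\ell^{\rm all}\le\frac{dL\ell}{\Delta^2}+\frac\chi{\rho\Delta}. \tag{D.2}$$

Fix $b$ and add the $d$ plans attaining $\kappa_1(\{k\},b)$. Each has length at most its cost, so $N_1^{\rm all}\le d\max_k\kappa_1(\{k\},b)$. Therefore $\Psi_1\ge K\Delta\min\{T,N_1^{\rm all}\}/d^2$. Together with (9), (D.1), and (D.2), this proves the claim for fixed $d$.

For a position-symmetric label, $N_1^{\rm avg}=N_1^{\rm all}\ge\chi/(\rho\Delta)$. If $\rho\le\Delta/(dL\ell)$, then (D.2) is at most $2\chi/(\rho\Delta)$, because $\chi\ge1$. Apply (9). □

### D.2 Groups at each position

*Proof of Corollary 2.* Put $h_k=\max\{L/\Delta^2,\ G_k/(\rho\Delta)\}$. Considering the least-served candidate and the least-served group in (4) gives $J_{\Delta,1}(n,k)\le|n|/h_k$.

For the converse, follow $b$ outside $U$ and use the mixed probe of Anonymous (2027) independently at each position in $U$. With probability $1/2$ it draws a uniform candidate. Otherwise it draws a uniform group and then a uniform member. Each candidate has probability at least $1/(2L)$, and each group at least $1/(2G_k)$.

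By independence, the ratio of the two terms in (4) is the same in every served fibre that touches a given item. Thus, for $k\in U$,

$$J_{\Delta,\lambda}(n,k)\ge\frac{|n|}2\min\Big\{\frac{\Delta^2}{\lambda L},\frac{\rho\Delta}{G_k}\Big\}. \tag{D.3}$$

Let $\bar h$ be the harmonic mean of $(h_k)_{k\in U}$. The two bounds give $|U|\bar h\le\kappa_1(U,b)\le2|U|\bar h$.

Put $\Sigma=\sum_k\min\{T,h_k\}$. By Markov's inequality applied to $1/h_k$, at least half the positions in $U$ have $h_k\ge\bar h/2$. Hence $\Psi_1\le8w\Delta\Sigma$.

Now order the positions so that $h_1\ge\dots\ge h_d$. Taking $U=[k]$ gives $\Psi_1\ge w\Delta\,k\min\{T,h_k\}$. Dividing by $k$ and summing yields $w\Delta\Sigma\le(1+\log d)\Psi_1$. The first claim follows from (8).

If all $G_k=G$, then $N_1^{\rm avg}\ge\max\{L/\Delta^2,G/(\rho\Delta)\}$. By (D.3), $N_\ell^{\rm all}\le2\max\{L\ell/\Delta^2,G/(\rho\Delta)\}$. Apply (9). □

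### D.3 Labels with interacting costs

*Proof of Corollary 3.* By (9) and Lemma A.1, it suffices to bound $N_1^{\rm avg}$ from below and $N_1^{\rm all}$ from above by the same order. A plan feasible for $N_1^{\rm avg}$ satisfies

$$\sum_iI_{\Delta,1}(n,i)\ge dL. \tag{D.4}$$

*Part (a).* For the stated $d$ and $L$, the radius-one balls around the words of a Hamming code partition $[L]^d$ (MacWilliams and Sloane, 1977). These balls are the fibres.

Consider the contribution of one ball $v$ to (D.4). Each of the $d$ items of its center contributes at most $\rho\Delta\,n(v)$. Each slate contains at most one other item, so the other items contribute at most $\Delta^2n(v)$ in total. Thus $|n|(d\rho\Delta+\Delta^2)\ge dL$. With (D.1), this gives

$$N_1^{\rm avg}\gtrsim\frac L{\Delta^2}+\frac1{\rho\Delta}+\min\Big\{\frac L{\rho\Delta},\frac{dL}{\Delta^2}\Big\}.$$

Two plans give every item unit evidence. The first puts mass $1/\Delta^2+1/(\rho\Delta)$ on each of the $L$ constant slates. The second puts mass $1/\Delta^2$ on each slate of one ball, and further mass $1/(\rho\Delta)$ on its center. A ball has at most $dL$ slates, so the shorter plan matches the lower bound.

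*Part (b): construction.* Identify both positions and candidates with the field of order $L$. For $s=0,\dots,\log_2L$, choose distinct field elements $\alpha_s$ and put

$$h_s=2^{\lfloor(1-\beta)s\rfloor},\qquad g_s=\max\{4,\ 2^{\lceil\beta s\rceil}\}.$$

Both numbers divide $L$. Choose an additive subgroup $W_s$ of size $h_s$, and partition the positions into $g_s$ equal parts. For one representative $c$ of each coset of $W_s$, define a center $x$ by $x_k=\alpha_sk+c$. Its fibre, of *type* $s$, is

$$\{x+z\mathbf 1_P:\ z\in W_s,\ P\text{ one of the }g_s\text{ parts}\}.$$

Distinct centers agree in at most one position. Each slate of a fibre differs from its center in at most $d/4$ positions. Since $d-1>d/2$, the fibres are disjoint. Every remaining slate forms its own fibre and is its own center.

*Part (b): lower bound.* Put $\sigma=\Delta/\rho\in[1,L]$. In any fibre $v$, the center's items contribute at most $d\rho\Delta\,n(v)\le d\Delta^2\sigma^{-\beta}n(v)$ to (D.4).

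A fibre of type $s$ touches at most $dh_s$ other items, and each of its slates contains at most $d/g_s$ of them. Their total contribution is at most

$$d\,n(v)\min\Big\{\rho\Delta h_s,\frac{\Delta^2}{g_s}\Big\}\le d\,n(v)\,(\rho\Delta h_s)^\beta\Big(\frac{\Delta^2}{g_s}\Big)^{1-\beta}\le d\Delta^2\sigma^{-\beta}n(v).$$

The last step uses $h_s^\beta\le2^{\beta(1-\beta)s}\le g_s^{1-\beta}$. Hence $N_1^{\rm avg}\ge L\sigma^\beta/(2\Delta^2)$.

*Part (b): upper bound.* Take $s=\lfloor\log_2\sigma\rfloor$. In each of the $L/h_s$ fibres of type $s$, add mass $1/\Delta^2$ to $x+z\mathbf 1_P$ for every pair $(z,P)$. Add mass $1/(\rho\Delta)$ at each of their centers.

Any item $(k,j)$ has $j=\alpha_sk+c+z$ for some representative $c$ and some $z\in W_s$. It appears in the corresponding slate with $P\ni k$, so it has evidence at least one. Since $g_s\le4\sigma^\beta$ and $h_s\ge\sigma^{1-\beta}/4$,

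$$N_1^{\rm all}\le\frac L{\Delta^2}\Big(g_s+\frac\sigma{h_s}\Big)\le\frac{8L\sigma^\beta}{\Delta^2}.$$

Multiplying the lengths in both parts by $K\Delta$ gives the stated rates. □
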